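# Minimax Steady-State Error under Finite Model Preview for Stochastic Systems with a Contraction Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the greedy, online form of CV-STEM control can be improved by looking ahead. We study regulation of time-varying Itô systems with unconstrained inputs and noise intensity at most $g$. The systems are assumed to have a state-independent solution of the state-dependent coefficient contraction inequality, with rate $\alpha$ and eigenvalues in $[1,\chi]$. A designer who knows the entire future of the model can then guarantee the steady-state mean squared error $J_0=\chi g^2/(2\alpha)$. If the model is known only $T$ time units ahead, we prove that the minimax error, over all controllers and over systems of all dimensions, is exactly
$$J_0\,\frac{e^{2\alpha T}-1}{e^{2\alpha T}-(\chi+1)^2/(4\chi)}\qquad\text{and}\qquad J_0\left(1+\frac{\chi-1}{2\alpha T}\cdot\frac{e^{2\alpha T}-1}{e^{2\alpha T}-\chi}\right)$$
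for linear and for input-affine nonlinear systems, respectively. Each value is infinite when its denominator is nonpositive. Controllers may be nonlinear, dynamic, and randomized. Thus the loss decays exponentially in $T$ for linear systems, but only as $1/T$ for nonlinear ones. For every $\chi>1$, each controller without preview has unbounded error on some planar linear system in the class.

## I. Introduction

The CV-STEM method of Tsukamoto and Chung [1] designs feedback for stochastic nonlinear systems by minimizing a bound on the steady-state mean squared tracking error. That bound depends on the extreme eigenvalues of a contraction metric over all future time. To avoid an infinite-horizon problem, the method minimizes greedily at each step and evaluates the derivative of the metric by a backward difference [1, Assumption 1 and Sec. V-B]. The natural improvement is to plan over a finite horizon. We ask how much of the infinite-horizon guarantee any such method can recover.

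### A. Contributions

We consider systems for which the infinite-horizon design problem has a state-independent solution with rate $\alpha$ and condition number at most $\chi$ (Definition 1). The controller sees the model up to time $t+T$ and is not given that solution. Let
$$J_0=\frac{\chi g^2}{2\alpha},\qquad k=\frac{(\chi+1)^2}{4\chi}.$$

1) For linear time-varying systems, we find the minimax steady-state error for every $T>0$ (Theorem 1). It is finite if and only if $2\alpha T>\ln k$. It is approached by a deterministic feedback $u=K(t)x$ whose gain is obtained from convex problems over the preview window.

2) We solve the same problem for input-affine nonlinear systems, where the certificate may use any bounded State-Dependent Coefficient (SDC) form (Theorem 2). The threshold becomes $2\alpha T>\ln\chi$, and the relative loss is asymptotic to $(\chi-1)/(2\alpha T)$. Replanning periodically with a random offset approaches the optimum. The matching lower bound is the main construction of this paper.

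3) For every $\chi>1$, no greedy rule keeps the error bounded on all certified linear systems with two states and one input (Corollary 1). With one more state and input, all our lower bounds hold for smooth systems whose frozen pair $(A,B)$ is always controllable.

The exact values are worst cases over all state dimensions. No common bound is imposed on the system matrices or on the input. These quantities do not enter $J_0$ either.

### B. Related Work

Contraction analysis [2] was extended to Itô systems in [3] and to convex feedback design in [4]. We use the form of the CV-STEM constraint given in [5], and Remark 1 compares it with the original one. The error bounds of [1], [5] assume a metric that is uniformly bounded for all time.

The closest results concern online control of discrete-time linear time-varying systems. Qu et al. [6] use covariance constraints to obtain stability, and observe that predictions can be necessary for underactuated systems. Lin et al. [7] prove, under uniform controllability, that predictive control is stable for a sufficiently long window and has regret decaying exponentially in the window length. Exponential decay also holds for tracking by nonlinear systems with an exact Koopman embedding [8]. For discounted finite Markov decision processes, the order of the loss due to a finite prediction horizon is found in [9]. Sharp horizon estimates for particular predictive control schemes appear in [10], and synthesis with a preview of a switching signal is studied in [11]. To our knowledge, neither the exact preview thresholds nor the exact minimax errors considered here were known.

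Several ingredients are borrowed:

- Lemma 2 rests on the Kantorovich inequality [12].
- Designing a separate response to each disturbance is the viewpoint of system level synthesis [13].
- Recovering a gain from second moments is standard in covariance steering [14].
- Replanning with a random offset is used in online optimization, where it gives upper bounds of the form $1+O(1/T)$ [15].
- Hiding a safe branch among many is familiar from lower bounds for metrical task systems [16].

### C. Paper Organization

Section II formulates the problem and gives a way of building certified systems. Sections III and IV treat linear and nonlinear systems. Section V derives consequences for greedy design, and Sec. VI concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_M^2=x^\top Mx$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The vectors $e_j$ form the standard basis, and $\mathscr L$ is the generator of the closed-loop diffusion. The function $\varphi:[0,\infty)\to[1,\infty)$ is the piecewise linear interpolant of $\varphi(j)=\chi^j$, $j=0,1,\dots$. It is increasing and convex.

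## II. Certified Systems and Controllers with Preview

### A. Problem Formulation

Fix $\chi>1$, $\alpha>0$, and $g>0$. Consider
$$dx=f(x,t)\,dt+B(x,t)u\,dt+G(x,t)\,d\mathscr W,\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
with desired trajectory $x_d=0$, $u_d=0$. The dimensions of $x$, $u$, and the Wiener process $\mathscr W$ are arbitrary and finite. The coefficients are piecewise continuous in $t$ and Lipschitz in $x$ uniformly in $t$. The matrix $B$ is bounded, and $\|G\|_F\le g$.

**Definition 1.** A *certificate* consists of a constant $\nu>0$, a continuous and piecewise $C^1$ symmetric matrix $M(t)$, and a bounded SDC matrix $A(x,t)$, continuous in $x$ with $A(x,t)x=f(x,t)$, such that
$$\dot M+2\operatorname{sym}(MA)-2\nu MBB^\top M\preceq-2\alpha M,\qquad I\preceq M\preceq\chi I.\tag{2}$$
Let $\mathcal P_{\rm nl}$ be the class of systems that have a certificate. Let $\mathcal P_{\rm lin}$ consist of those with $f=A(t)x$, $B=B(t)$, and $G=G(t)$ that have a certificate using this $A(t)$.

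Under $u=-\nu B^\top Mx$, Itô's formula gives
$$\mathscr L\|x\|_M^2\le-2\alpha\|x\|_M^2+\chi\|G\|_F^2,\tag{3}$$
so that $\limsup_{t\to\infty}E\|x(t)\|^2\le J_0$.

**Remark 1.** After normalizing $M$, (2) is the constraint of [5, Theorem 2] for a state-independent metric, with the choice of SDC form left free as in [1]. In the present setting, with $R^{-1}=\nu I$, the two inequalities of [1, Theorem 4] add up to (2). Conversely, (2) with rate $\chi\alpha$ implies those two inequalities with rate $\alpha$, $\gamma=2\alpha$, and $R^{-1}=2\nu I$, because $M\preceq M^2\preceq\chi M$. Hence our upper bounds apply to the original constraints unchanged, and our lower bounds apply with $\alpha$ replaced by $\chi\alpha$. Exactness is claimed for (2).

**Definition 2.** A *controller with preview* $T$ assigns an input process to each system in a class. The input has locally integrable paths and is progressively measurable with respect to $\mathscr W$ and an independent random seed. If two systems have the same dimensions and initial state, and their coefficients agree on $\mathbb R^n\times[0,t+T)$, they must receive the same input on $[0,t]$.

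This covers every well-posed feedback law with the stated information, whatever its memory or computational cost. For $T>0$, define
$$\mathcal J_{\rm lin}(T)=\inf_{\text{controllers with preview }T}\ \sup_{\mathcal P_{\rm lin}}\ \limsup_{t\to\infty}E\|x(t)\|^2,$$
and define $\mathcal J_{\rm nl}(T)$ in the same way. The expectation includes the seed.

### B. Building Certified Systems

**Lemma 1.** Let $a>\alpha$ and $f=(A_0(t)-aI)x$. Suppose that $K(x,t)$ and $D(t)$ are bounded, $K$ is continuous in $x$, and $BKx=Dx$. Suppose also that $M(t)$ is continuous and piecewise $C^1$, that $I\preceq M\preceq\chi I$, and that $\|x\|_M$ is nonincreasing along all solutions of $\dot x=(A_0+D)x$. Then (1) belongs to $\mathcal P_{\rm nl}$. If $B$, $K$, and $G$ do not depend on $x$, it belongs to $\mathcal P_{\rm lin}$.

*Proof.* Put $A=A_0-aI+D-BK$. Then $Ax=f$, and $A=A_0-aI$ in the linear case. Completing the square gives
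$$\dot M+2\operatorname{sym}(MA)\preceq-2aM-2\operatorname{sym}(MBK)\preceq-2aM+2\nu MBB^\top M+\frac{K^\top K}{2\nu}.$$
Thus (2) holds for $\nu>\sup\|K\|^2/(4(a-\alpha))$. ∎

All our examples have this form, with $x_0=0$. We concatenate two kinds of time intervals, matching the metrics at their endpoints.

In a *wait* of length $\ell$, the matrices $A_0,B,D,K$ vanish and $M$ is constant. Noise with constant $G$ and $\|G\|_F=g$ then adds an independent centered Gaussian vector with second moment
$$v(\ell)=g^2\,\frac{1-e^{-2a\ell}}{2a}.$$

In a *stage*, $G=0$. We describe a stage on a normalized interval $s\in[0,1]$, and matrices that are not specified are zero. It can be run in any time $\ell>0$ by dividing $A_0$, $B$, and $D$ by $\ell$. The damping $-aI$ acts throughout, and we account for it separately.

A *scaling* is a stage with $A_0=\operatorname{diag}(\ln\lambda_i)$, which multiplies coordinate $i$ by $\lambda_i>0$. Call the entries of a diagonal metric *weights*. A scaling may change weights $m_i\in[1,\chi]$ to $m_i'\in[1,\chi]$ whenever
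$$\lambda_i^2m_i'\le m_i,\tag{4}$$
since $M(s)=\operatorname{diag}(m_i^{1-s}(m_i')^s)$ then meets the hypothesis of Lemma 1.

**Remark 2.** The minimax value with full knowledge of the future is $J_0$. Indeed, a scalar system without input can repeat a long wait at weight $\chi$, followed by fast scalings by $\sqrt\chi$ and $1/\sqrt\chi$. Any excess over $J_0$ is therefore due to the finite preview alone.

## III. Main Result 1: Linear Time-Varying Systems

### A. Feedback Control Design

The controller does not know which metric will be appropriate at the end of its window. The next lemma shows that minimizing the Euclidean norm over a convex set loses at most a factor $k$ in every admissible metric.

**Lemma 2.** Let $\mathcal C$ be a nonempty closed convex set of square-integrable random vectors, and let $p$ minimize $E\|p\|^2$ over $\mathcal C$. Then $E\|p\|_M^2\le kE\|z\|_M^2$ for all $z\in\mathcal C$ and all deterministic $I\preceq M\preceq\chi I$.

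*Proof.* Optimality gives $E\|p\|^2\le E[p^\top z]$. Also, $M+\chi M^{-1}\preceq(\chi+1)I$. The arithmetic-geometric mean and Cauchy–Schwarz inequalities yield
$$E\|p\|_M^2\,E\|p\|_{M^{-1}}^2\le k\,(E\|p\|^2)^2\le k\,E\|p\|_{M^{-1}}^2\,E\|z\|_M^2.$$
The claim follows by division, the case $p=0$ being trivial. ∎

**Proposition 1.** Let $e^{2\alpha T}>k$. For every
$$J>\chi g^2\int_0^\infty k^{\lfloor\tau/T\rfloor}e^{-2\alpha\tau}\,d\tau,\tag{5}$$
there is a controller $u=K(t)x$ with deterministic gain and preview $T$ whose steady-state error is at most $J$ on all of $\mathcal P_{\rm lin}$.

*Proof.* Fix an integer $N\ge1$, a number $k'\in(k,e^{2\alpha T})$, and $\varepsilon>0$. Put $\Delta=T/N$ and $\tilde G=[G,\ \sqrt{\varepsilon/n}\,I]$. We first control an auxiliary system driven by a Wiener process $\tilde{\mathscr W}$.

a) *Splitting the noise.* For $0\le i<N$ and $j\ge0$, let $t_{ij}=i\Delta+jT$, and let $\iota_i$ be the indicator of $\bigcup_j[t_{ij},t_{ij}+\Delta)$. Consider
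$$dx^i=(Ax^i+Bu^i)\,dt+\iota_i\tilde G\,d\tilde{\mathscr W}.$$
Here $x^0(0)$ is an independent standard Gaussian vector. For $i\ge1$, both $x^i$ and $u^i$ vanish before $t_{i0}$. We require $u^i$ to have mean zero and to be adapted to $x^i(0)$ and $\int\iota_i\,d\tilde{\mathscr W}$. The processes $x^i$ are then independent and centered.

Define right-continuous budgets by $b_0(0)=\chi n$, $b_i(0)=0$ for $i\ge1$, and
$$\dot b_i=-2\alpha b_i+\chi(g^2+\varepsilon)\iota_i,\qquad b_i(t_{ij})=k'\,b_i(t_{ij}^-)\quad(j\ge1).$$

b) *Planning one window.* Let $M$ be the metric of any certificate. We choose the inputs inductively so that
$$E\|x^i(t_{ij})\|_{M(t_{ij})}^2\le b_i(t_{ij}).\tag{6}$$
This holds for $j=0$.

On $[t_{ij},t_{i,j+1})$, call an input admissible if it is as in a), satisfies $E\int\|u^i\|^2dt<\infty$, and keeps $E\|x^i(t)\|^2\le b_i(t)$. The admissible inputs form a convex set. By (3) and (6), this set contains the input generated by the feedback $-\nu B^\top Mx^i$. The terminal state $z$ of that input satisfies
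$$E\|z\|_{M(t_{i,j+1})}^2\le b:=b_i(t_{i,j+1}^-),\qquad b>0.$$

Let $p$ be the element of least norm in the $L^2$ closure of the admissible terminal states. Choose an admissible input whose terminal state is within $(\sqrt{k'}-\sqrt k)\sqrt{b/\chi}$ of $p$ in $L^2$. Lemma 2 and the triangle inequality give (6) for $j+1$.

This choice does not involve $M$, and it uses the coefficients only before $t_{ij}+T$. We make it identically for all systems that agree there.

c) *Adding the budgets.* Let $\tilde x=\sum_ix^i$ and $\tilde u=\sum_iu^i$. Budget added at time $t-\tau$ has been multiplied by $k'$ at most $\lfloor(\tau+\Delta)/T\rfloor$ times by time $t$. Hence
$$E\|\tilde x(t)\|^2\le\chi n(k')^{\lfloor t/T\rfloor}e^{-2\alpha t}+\chi(g^2+\varepsilon)\int_0^\infty(k')^{\lfloor(\tau+\Delta)/T\rfloor}e^{-2\alpha\tau}\,d\tau.\tag{7}$$
The first term tends to zero. By dominated convergence, the second is less than $J$ when $N$ is large, $\varepsilon$ is small, and $k'$ is close to $k$.

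d) *Recovering a gain.* The matrices $X=E[\tilde x\tilde x^\top]$ and $Y=E[\tilde u\tilde x^\top]$ satisfy
$$\dot X=2\operatorname{sym}(AX+BY)+\tilde G\tilde G^\top,\qquad X(0)=I.$$
The function $h^2=E\|A\tilde x+B\tilde u\|^2$ is locally integrable. For a unit vector $e$, the scalar $\rho=e^\top Xe$ obeys
$$\dot\rho\ge\varepsilon/n-2h\sqrt\rho\ge-nh^2\rho/\varepsilon.$$
Thus $X(t)\succ0$. The gain $K=YX^{-1}$ is locally square integrable and has preview $T$.

Let $\Phi$ be the transition matrix of $A+BK$. Then
$$X(t)=\Phi(t,0)\Phi(t,0)^\top+\int_0^t\Phi(t,r)\tilde G\tilde G^\top\Phi(t,r)^\top dr.$$
Since $GG^\top\preceq\tilde G\tilde G^\top$, the actual system under $u=Kx$ satisfies
$$E\|x(t)\|^2\le\|\Phi(t,0)x_0\|^2+\operatorname{Tr}X(t).$$
By (7), $X$ is bounded, so $\tilde G\tilde G^\top\succeq\lambda X$ for some $\lambda>0$. The matrix $Z=\Phi(t,0)^{-1}X\Phi(t,0)^{-\top}$ then satisfies $\dot Z\succeq\lambda Z$. This gives $\Phi(t,0)\Phi(t,0)^\top\preceq e^{-\lambda t}X(t)\to0$, and (7) completes the proof. ∎

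### B. Lower Bound

We now show that a loss of $k$ can be forced once every $T$ time units. Put
$$\mu=\frac{\chi+1}{2},\qquad c=\frac{\chi-1}{\chi+1},\qquad\text{so that}\qquad 1-c^2=\frac1k,\quad\frac{\mu^2}{k}=\chi.$$
On a plane with coordinates $(y,z)$, a *round* with label $\sigma\in\{-1,1\}$ starts from the metric $M_*=\operatorname{diag}(\mu/k,\mu)$ and has four parts.

1. A control stage has $B=e_2$, $K=-\sigma c\,e_1^\top$, and $D=BK$. Its metric is the quadratic form $\mu\big(y^2/k+(z+s\sigma cy)^2\big)$.
2. A wait of length $T$ has the metric $\mu(y^2+2\sigma cyz+z^2)$.
3. A shear stage has $A_0=\sigma c\,e_1e_2^\top$ and the metric $\mu\big((y+(1-s)\sigma cz)^2+z^2/k\big)$.
4. A scaling by $\operatorname{diag}(\sqrt k,1/\sqrt k)$ returns the metric to $M_*$.

The metrics match at the endpoints. In parts 1 and 3 they are conserved along $dx/ds=(A_0+D)x$. They have determinant $\chi$ and trace at most $\chi+1$, so their eigenvalues lie in $[1,\chi]$. Lemma 1 therefore applies. Let the three stages last $\eta$ in total, and put
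$$\Lambda=ke^{-2a(T+\eta)}.$$

**Lemma 3.** Suppose that several planes perform a round simultaneously with a common label, that no input acts during the wait, and that all earlier labels are fixed. For any controller with preview $T$, some value of the label makes $\sum E[y^2]$ at the end of the round at least $\Lambda$ times its value at the start. Noise may enter during the wait.

*Proof.* The label first appears in the coefficients at the shear, which begins $T$ after the control stage ends. Hence the state $(\hat y,\hat z)$ at the end of the wait depends neither on $\sigma$ nor on later labels.

The coordinate $\hat y$ is the damped initial value of $y$ plus independent centered noise. Up to damping, the final value of $y$ is $\sqrt k(\hat y+\sigma c\hat z)$. The average of its square over both labels is $k(\hat y^2+c^2\hat z^2)\ge k\hat y^2$. Taking expectations in $[0,\infty]$ and summing over the planes proves the claim. ∎

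**Theorem 1.** For every $T>0$,
$$\mathcal J_{\rm lin}(T)=\begin{cases}J_0\,\dfrac{e^{2\alpha T}-1}{e^{2\alpha T}-k},&e^{2\alpha T}>k,\\[2mm]\infty,&e^{2\alpha T}\le k.\end{cases}\tag{8}$$

*Proof.* Summing a geometric series shows that (8) equals the right-hand side of (5). Proposition 1 thus gives the upper bound.

For the lower bound, use $L$ planes and repeat the following epoch forever. It starts with $M=\chi I$ and contains $L$ rounds. In round $j$:

- Planes $1,\dots,j-1$ perform the round above with a common label.
- Noise $g\,d\mathscr W$ enters $y_j$ during the wait. The final scaling multiplies $y_j$ by $\sqrt{\chi k/\mu}$ and changes the metric of plane $j$ to $M_*$.
- The remaining planes are only damped.

After round $L$, one scaling multiplies every $y_j$ by $\sqrt{\mu/k}$ and changes all weights to $1$. A second multiplies the state by $1/\sqrt\chi$ and restores $M=\chi I$. Each lasts $\eta$. All scalings obey (4), so every label sequence defines a system in $\mathcal P_{\rm lin}$.

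Given a controller, choose the labels successively by Lemma 3. Let $S_j$ be the value of $\sum_{i\le j}E[y_i^2]$ after round $j$, with $S_0=0$. Then
$$S_j\ge\Lambda S_{j-1}+\frac{\chi k}{\mu}e^{-2a\eta}v(T).$$
After the first closing scaling of every epoch, we therefore have
$$E\|x\|^2\ge\chi e^{-4a\eta}v(T)\sum_{j=0}^{L-1}\Lambda^j.$$
Letting $a\downarrow\alpha$ and $\eta\downarrow0$, and then $L\to\infty$, gives (8). ∎

## IV. Main Result 2: Input-Affine Nonlinear Systems

### A. Feedback Control Design

The upper bound needs only a Lyapunov inequality, so it also covers state-dependent metrics.

**Proposition 2.** Let $e^{2\alpha T}>\chi$ and $C>0$. Consider all systems (1) that admit a feedback, locally Lipschitz with linear growth in $x$, and a function $V(x,t)$, of class $C^2$ in $x$ and continuous and piecewise $C^1$ in $t$, such that
$$\|x\|^2\le V\le\chi\|x\|^2,\qquad\mathscr LV\le-2\alpha V+C.\tag{9}$$
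For every $J>C\int_0^\infty\varphi(\tau/T)e^{-2\alpha\tau}d\tau$, a randomized controller with preview $T$ has steady-state error at most $J$ on all these systems.

*Proof.* Let $\Delta=T/N$. For each $l\ge0$, select a feedback and a function satisfying (9) on $[l\Delta,l\Delta+T)$, using only the coefficients on that window. Draw $i$ uniformly from $\{1,\dots,N\}$. Start with feedback $0$, and switch to feedback $l$ at each time $l\Delta>0$ with $l\equiv i\pmod N$.

A switch multiplies the current Lyapunov function by at most $\chi$. For fixed $t$, let $H(\tau)$ count the switches in $(t-\tau,t]$. Dynkin's formula gives
$$E[\|x(t)\|^2\mid i]\le\chi^{1+H(t)}e^{-2\alpha t}\|x_0\|^2+C\int_0^t\chi^{H(\tau)}e^{-2\alpha\tau}\,d\tau.$$
The first term tends to zero.

If $(t-\tau,t]$ contains $q$ grid points, then $H(\tau)$ has mean $q/N$ and takes only the values $\lfloor q/N\rfloor$ and $\lceil q/N\rceil$. Hence
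$$E[\chi^{H(\tau)}]=\varphi(q/N)\le\varphi(\tau/T+1/N).$$
Taking $N$ large proves the claim. ∎

### B. A System with a Hidden Branch

The linear controller planned for each noise increment separately, which postponed the first loss on that increment by almost $T$. We now construct systems in which one input steers old and new noise together.

The state is stored on branches, one of which is safe. Moving to another branch multiplies the squared norm by $\chi$, except for an auxiliary branch $0$ that is never safe. Remaining on a wrong branch until the safe one is disclosed costs the same factor.

Fix $a>\alpha$, $\eta>0$, $\delta>0$, $\theta\in(0,\chi^{-1/2}]$, and positive integers $N\ge2$, $P$, $m$, $d$. Put
$$L=NP,\qquad\Delta=\frac{T}{N-1}.$$
An *epoch* consists of $L$ steps, grouped into $P$ phases of $N$ steps each. Every phase has a label $\sigma\in\{1,\dots,m\}$. The state consists of blocks
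$$x_{i,w}\in\mathbb R^d,\qquad1\le i\le L,\quad w=(w_i,\dots,w_L)\in\{0,\dots,m\}^{L-i+1}.$$
Block $(i,w)$ will hold noise that entered at step $i$ and then followed the branches $w$.

Some blocks are *live*, and each live block has a *tag* in $\{*,0,1,\dots,m\}$. No block is live at the start of an epoch. Step $l$ consists of a wait and three stages, each stage lasting $\eta/3$.

1. **Wait.** For a time $\Delta$, noise $(g/\sqrt d)\,d\mathscr W$ enters $x_{l,\mathbf 0}$.

2. **Loading.** The block $x_{l,\mathbf 0}$ is scaled by $\sqrt\chi$ and becomes live with tag $*$.

3. **Branching.** Every live block $b=(i,w)$ has $w_l=\dots=w_L=0$. Let $b_j$ be the block obtained by setting $w_l=j$, so that $b_0=b$. Put $\lambda_{b,j}=1$ if $j=0$ or if the tag of $b$ is $*$ or $j$. Otherwise put $\lambda_{b,j}=\sqrt\chi$. For $1\le j\le m$, define $D_j$ by
$$(D_jx)_{b_j}=\frac\pi2\lambda_{b,j}\,x_b,\qquad(D_jx)_b=-\frac\pi2\lambda_{b,j}^{-1}\,x_{b_j}$$
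for all live $b$, with all other components zero. The input matrix is
$$B(x)=\left[\frac{D_1x}{\sqrt{1+\|x\|^2}},\ \dots,\ \frac{D_mx}{\sqrt{1+\|x\|^2}},\ \beta(x)I\right].\tag{10}$$
Here $\beta$ is a smooth cutoff that equals $1$ near the origin and $0$ for $\|x\|\ge\delta$. After this stage, each $b_j$, $0\le j\le m$, is live with tag $j$.

4. **Disclosure.** If $l$ ends a phase, every live block with tag different from $\sigma$ is scaled by $\sqrt\chi$, and all tags become $*$. Otherwise this stage is idle.

After step $L$, a scaling of length $\eta$ multiplies the state by $\theta$, and a new epoch begins. Labels enter the coefficients only at disclosures.

**Lemma 4.** For every label sequence, this system belongs to $\mathcal P_{\rm nl}$.

*Proof.* Give weight $1$ to live blocks with tag $*$ or $\sigma$, and weight $\chi$ to all other blocks. Between phases, all tags are $*$, so these weights do not jump when the label changes. Loading, disclosure, and the closing scaling satisfy (4).

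During branching, take $D=D_\sigma$ and
$$K(x)=\begin{bmatrix}(1-\beta(x))\sqrt{1+\|x\|^2}\;e_\sigma x^\top/\|x\|^2\\ D_\sigma\end{bmatrix}.$$
This matrix is smooth and bounded, and $BKx=D_\sigma x$. The flow of $D_\sigma$ acts separately on the pairs $(x_b,x_{b_\sigma})$.

If $\lambda_{b,\sigma}=1$, the pair starts with weights $(1,\chi)$ and is rotated through $\pi/2$. We rotate its metric with it.

If $\lambda_{b,\sigma}=\sqrt\chi$, the pair has weights $(\chi,\chi)$. We lower the second weight to $1$ during the preceding loading stage, which (4) permits without changing the system. The flow then conserves $\chi\|x_b\|^2+\|x_{b_\sigma}\|^2$.

In both cases the pair ends with weights $(\chi,1)$, as its new tags $0$ and $\sigma$ require. Lemma 1 applies. ∎

**Remark 3.** During branching, the certificate uses one of the SDC forms
$$A_j=-aI+\frac3\eta(1-\beta)D_j\left(I-\frac{xx^\top}{\|x\|^2}\right),\qquad 1\le j\le m.$$
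All of them are known in advance. What is hidden is the right convex combination, which is the decision variable $\varrho$ of [1, Proposition 1].

### C. Lower Bound

Fix the labels of an epoch. For a word $w\in\{0,\dots,m\}^L$, put $H_r(w)=1$ if at least one of the following holds, and $H_r(w)=0$ otherwise:

- Step $r$ does not begin a phase, and $w_r\notin\{0,w_{r-1}\}$.
- Step $r$ ends a phase, and $w_r$ differs from the label of that phase.

Call $w$ *unlucky* if its first letter in every phase differs from the label of that phase.

**Lemma 5.** If $w$ is unlucky and $0\le q\le S<P/2$ for integers $q$ and $S$, then
$$\frac1{L-S}\sum_{l=S+1}^L\chi^{H_{l-q+1}(w)+\dots+H_l(w)}\ge\varphi\left(\frac qN\Big(1-\frac{2S}P\Big)\right).$$

*Proof.* Every phase contains a step with $H_r=1$. This is clear if its last letter is not $\sigma$. Otherwise, take the first step of the phase at which $\sigma$ occurs. Hence $\sum_{r=S+1}^{L-S}H_r\ge P-2S$.

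Each index in this sum appears in exactly $q$ of the exponents. The mean exponent is therefore at least $q(P-2S)/L$. Since $\chi^j=\varphi(j)$ at integers, Jensen's inequality proves the claim. ∎

**Theorem 2.** For every $T>0$,
$$\mathcal J_{\rm nl}(T)=\begin{cases}J_0\left(1+\dfrac{\chi-1}{2\alpha T}\cdot\dfrac{e^{2\alpha T}-1}{e^{2\alpha T}-\chi}\right),&e^{2\alpha T}>\chi,\\[2mm]\infty,&e^{2\alpha T}\le\chi.\end{cases}\tag{11}$$
The lower bound already holds for systems with linear drift and state-independent $G$.

*Proof.* Since $\varphi'=\chi^j(\chi-1)$ on $(j,j+1)$, integration by parts shows that (11) equals
$$\chi g^2\int_0^\infty\varphi(\tau/T)e^{-2\alpha\tau}\,d\tau.\tag{12}$$
The upper bound follows from (3) and Proposition 2. For the lower bound, fix a finite $J>0$ smaller than (12), and fix any controller with preview $T$.

a) *Parameters.* Write $v=v(\Delta)$ and
$$Q=\chi e^{-2a\eta}v\sum_{q=0}^Se^{-2aq(\Delta+\eta)}\,\varphi\left(\frac qN\Big(1-\frac{2S}P\Big)\right).$$
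Choose $a>\alpha$ and $\tau_0<\infty$ such that
$$\chi g^2\int_0^{\tau_0}\varphi(\tau/T)e^{-2a\tau}d\tau>J,$$
and let $S=\lceil\tau_0/\Delta\rceil$. If first $\eta\to0$ and $P\to\infty$, and then $N\to\infty$, the quantity $Q$ converges to this integral, because $v/\Delta\to g^2$ and $N\Delta\to T$. We can thus fix $N$, $\eta$, $P>2S$, and $\varepsilon\in(0,1/3)$ with
$$(1-\varepsilon)^3(1-3\varepsilon)Q>J.\tag{13}$$

Take $m\ge P/\varepsilon$. The noise $\xi_i$ collected during wait $i$ is Gaussian with covariance $(v/d)I$. Take $d$ so large that $\min_{i\le L}\|\xi_i\|^2\ge(1-\varepsilon)v$ with probability at least $1-\varepsilon$. Finally, put
$$\delta=\varepsilon e^{-a\eta}\sqrt{(1-\varepsilon)v},\qquad\Gamma=\chi^{3L/2},$$
and take $\theta\le\chi^{-1/2}$ so small that $\theta^2\Gamma^2J/\delta^2\le\varepsilon$.

b) *Reduction to one epoch.* The first disclosure of an epoch occurs more than $T$ after its start. Hence the state up to the start of an epoch does not depend on the labels of that epoch or later ones, and we may choose labels epoch by epoch.

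It suffices to ensure that, of any two consecutive epochs, at least one contains a time with $E\|x\|^2\ge J$. Suppose that the preceding epoch contains no such time, and let $t_0$ be the start of the current one. Markov's inequality and the choice of $\theta$ show that the event
$$\mathcal E=\Big\{\|x(t_0)\|\le\delta/\Gamma,\ \ \min_i\|\xi_i\|^2\ge(1-\varepsilon)v\Big\}$$
has probability at least $1-2\varepsilon$. Draw the labels of the current epoch independently and uniformly.

c) *Effect of an arbitrary input.* During branching, the first $m$ columns of (10) contribute $\sum_j\omega_j(t)D_jx$, where
$$\omega_j=\frac{3u_j}{\eta\sqrt{1+\|x\|^2}}.$$
Define a comparison trajectory $\hat x$ path by path. It starts from $\hat x(t_0)=0$ and has the same linear drift, the same noise, and the same functions $\omega_j$ as $x$. It omits the inputs multiplied by $\beta$.

In the variables $\hat x_{b_j}/\lambda_{b,j}$, $0\le j\le m$, branching is governed, apart from damping, by the matrix
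$$\frac\pi2\sum_{j=1}^m\omega_j(t)\,(e_je_0^\top-e_0e_j^\top).$$
This matrix is skew-symmetric and is the same for every live block $b$. Let $\psi_l\in\mathbb R^{m+1}$ be the unit vector to which its flow carries $e_0$ in step $l$. The blocks $\hat x_{b_j}$ with $j\ge1$ vanish before branching. Up to damping, the stage therefore replaces $\hat x_b$ by the blocks
$$\psi_l(j)\,\lambda_{b,j}\,\hat x_b,\qquad0\le j\le m.\tag{14}$$

Define a random probability measure on words by
$$\Pi(w)=\prod_{r=1}^L\psi_r(w_r)^2,$$
and let $t_l$ be the end of step $l$. Noise that entered at step $i$ is multiplied by $\sqrt\chi$ on loading. Along $w$, it gains at least one further factor $\sqrt\chi$ at each step $r>i$ with $H_r(w)=1$. Summing squared norms over the blocks and using (14), we obtain
$$\|\hat x(t_l)\|^2\ge\chi e^{-2a\eta}\sum_w\Pi(w)\sum_{i=1}^l\|\xi_i\|^2e^{-2a(l-i)(\Delta+\eta)}\chi^{H_{i+1}(w)+\dots+H_l(w)}.\tag{15}$$
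Letters outside $\{i,\dots,l\}$ sum out because each $\psi_r$ is a unit vector. Inequality (15) holds path by path, however the input depends on the noise.

d) *Comparison with the actual state.* Work on $\mathcal E$. As long as $\beta(x)=0$ during branching, $x-\hat x$ solves the homogeneous linear equation. Each of the $3L$ stages expands its norm by at most $\sqrt\chi$, also at intermediate times. Thus $\|x-\hat x\|\le\delta$.

From the start of branching in step $l$ until $t_l$, the blocks with first index $l$ alone give
$$\|\hat x\|\ge e^{-a\eta}\|\xi_l\|\ge\delta/\varepsilon.$$
On this interval,
$$\|x\|\ge(1-\varepsilon)\|\hat x\|>2\delta.\tag{16}$$
By continuity, the state never reaches the ball $\|x\|\le\delta$ during branching. Hence (16) holds at every $t_l$.

e) *Use of the preview restriction.* Let step $l$ begin a phase with label $\sigma$. Between the end of its branching stage and the disclosure of $\sigma$, there are $N-1$ waits, of total length $T$. Thus $\psi_l$ is independent of $\sigma$, and $E[\psi_l(\sigma)^2]\le1/m$. A union bound gives
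$$E\big[\Pi(w\text{ is not unlucky})\big]\le P/m\le\varepsilon.$$

Keep only unlucky words and lags $l-i\le S$ in (15). By Lemma 5, (16), and (13),
$$\frac1{L-S}\sum_{l=S+1}^LE\|x(t_l)\|^2\ge(1-\varepsilon)^3Q\,E\big[\mathbf 1_{\mathcal E}\,\Pi(w\text{ is unlucky})\big]\ge(1-\varepsilon)^3(1-3\varepsilon)Q>J.$$
These expectations include the labels of the current epoch. Some fixed choice of those labels and some $l$ therefore give $E\|x(t_l)\|^2>J$.

By b) and Lemma 4, we obtain a fixed system in $\mathcal P_{\rm nl}$ with steady-state error at least $J$. Letting $J$ increase to (12) completes the proof. ∎

**Remark 4.** The systems satisfying (9) with $C=\chi g^2$ include $\mathcal P_{\rm nl}$. Their minimax value is therefore also (11). Allowing state-dependent metrics or general Lyapunov functions with the same constants changes nothing.

## V. Main Result 3: Limits of Greedy Design and Other Extensions

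### A. Controllers with Short or No Preview

**Corollary 1.** Let $\chi>1$ and $0<2\alpha T<\ln k$. For every controller with preview $T$, there is a system in $\mathcal P_{\rm lin}$ with two states and one input on which $E\|x(t)\|^2$ grows at least exponentially along an arithmetic progression of times.

*Proof.* Choose $a>\alpha$ and $\eta>0$ with $\Lambda>1$. Repeat the round of Sec. III-B on one plane, with $G=ge_1$ during the waits. For a suitable first label, $E[y^2]>0$ after the first round. Choose all later labels by Lemma 3. ∎

A rule that uses only present and past coefficients has preview $T$ for every $T>0$. Corollary 1 therefore applies to online CV-STEM with backward differences, under any causal treatment of ties and infeasibility. This is consistent with [1, Theorem 4], which assumes uniform bounds on the metric actually used. The corollary shows that no greedy rule can always maintain such bounds, even when a metric arbitrarily close to the identity exists.

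### B. Smoothness and Frozen Controllability

The design in [1] also constrains the frozen pair $(A,B)$ to be controllable. This does not improve the worst case.

**Proposition 3.** Theorems 1 and 2 remain valid for systems with $C^\infty$ coefficients whose certified pair $(A(x,t),B(x,t))$ is controllable at every $(x,t)$. So does Corollary 1, with three states and two inputs.

*Proof.* Only the lower bounds need proof. Run each stage with a smooth nondecreasing clock $s(t)$ that is constant near the endpoints, and taper $G$ near the ends of each wait. The arguments are unchanged, except that $v$ decreases by an arbitrarily small amount.

Append a decoupled state $\dot z=-az+u'$ with weight $1$. Choose a skew-symmetric tridiagonal matrix $\Omega$ whose superdiagonal entries are nonzero, so that $(\Omega,e_{n+1})$ is controllable. Apply the change of coordinates $e^{\omega\Omega t}$, which preserves norms, certificates, and preview.

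The new frozen pair is orthogonally similar to $(A+\omega\Omega,B)$, and $e_{n+1}$ is a column of $B$. Since $A$ is bounded uniformly in $x$, $t$, and the labels, the pair $(\Omega+A/\omega,e_{n+1})$ is controllable everywhere for large $\omega$. ∎

### C. Required Preview

As $\chi\downarrow1$, the two stability thresholds for $T$ are asymptotic to $(\chi-1)^2/(8\alpha)$ and $(\chi-1)/(2\alpha)$. For fixed $\chi$, the previews at which the minimax error equals $(1+\varepsilon)J_0$ are
$$T_{\rm lin}=\frac1{2\alpha}\ln\Big(k+\frac{k-1}\varepsilon\Big),\qquad T_{\rm nl}\sim\frac{\chi-1}{2\alpha\varepsilon}\quad(\varepsilon\downarrow0).$$

**Table I.** Values of (8) and (11) for $\chi=4$.

| $2\alpha T$ | 1 | 2 | 5 | 10 | 30 |
|---|---|---|---|---|---|
| $\mathcal J_{\rm lin}/J_0$ | 1.487 | 1.097 | 1.004 | 1.000 | 1.000 |
| $\mathcal J_{\rm nl}/J_0$ | $\infty$ | 3.828 | 1.612 | 1.300 | 1.100 |

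## VI. Conclusion

For systems certified by (2), we have found the best dimension-free guarantee on steady-state error that is possible with a finite preview of the model. Convexity lowers the loss per window from $\chi$ to $(\chi+1)^2/(4\chi)$ for linear systems, and superposition delays that loss by a full window. For nonlinear systems neither saving is available in the worst case, and randomly offset replanning is optimal up to an arbitrarily small error.

The linear stability threshold is already sharp in the plane. The examples for the exact error values use dimensions that grow with the required accuracy, and very rapidly in the nonlinear case. The values in a fixed dimension, or under input constraints, remain open.
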